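# Essential singularity and finite-size scaling at Otter's threshold for the local alignment of sparse random graphs of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local algorithms align two correlated Erdős–Rényi graphs, with $n$ vertices, average degree $\lambda$ and correlation $s$, by comparing vertex neighborhoods up to a depth $d$. For large $\lambda$ their phase transition is known to approach $s=\sqrt\alpha$, where $\alpha$ is Otter's constant. We determine the critical behavior for every fixed $\lambda$ above a large universal constant. The information carried by two correlated neighborhoods, per common boundary vertex, is within constant factors of $(\lambda s)^{-\xi}$ as $s\downarrow\sqrt\alpha$. Here $\xi=2\pi/(b\sqrt{s^2-\alpha})$, and $b\approx2.681$ is an explicit constant from the enumeration of trees. This is an essential singularity of the Kosterlitz–Thouless, or Derrida–Retaux, type. For $s$ slightly above $\sqrt\alpha$ and depths up to a small multiple of $\ln n$, we prove that partial recovery by maximization of a local score becomes possible at depth $\xi+\ln\ln n/\ln(\lambda s)+O(1)$. If in addition $d\gg\ln\ln n$, the threshold at depth $d$ is therefore $s^2=\alpha+(4\pi^2/b^2+o(1))/d^2$, and the likelihood ratio score attains it. The proof rests on a truncation of the likelihood ratio in which trees are selected by a parking process.

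## I. Introduction

Aligning two graphs means recovering a hidden correspondence between their vertices from their edges alone. The standard statistical model for this task [1] is a pair of correlated Erdős–Rényi graphs on $n$ vertices, of average degree $\lambda$ and correlation $s$, one of which has been relabeled at random. When $\lambda$ stays fixed as $n\to\infty$, the natural goal is partial recovery, that is, the correct matching of a positive fraction of the vertices. With unlimited computing time this is possible for $\lambda s>1$ and impossible for $\lambda s<1$ [2,3].

The efficient algorithms of [4–6] are local: they decide whether two vertices match by comparing their neighborhoods up to some depth $d$. Their analysis leads to a test between a correlated and an independent pair of Galton–Watson trees. Ganassali, Massoulié and Lelarge [5] obtained partial recovery whenever the Kullback–Leibler divergence $\mathrm{KL}_d$ of this test is unbounded, and showed that the log-likelihood ratio then grows as $(\lambda s)^d$. Ganassali, Massoulié and Semerjian [7] proved that $\mathrm{KL}_d$ is bounded for $s\le\sqrt\alpha$, with $\alpha\approx0.338$ Otter's constant [8], and unbounded for $s>\sqrt\alpha$ once $\lambda$ is large enough. The same threshold governs the tree-counting algorithms of Mao, Wu, Xu and Yu [9,10], and the nearly quadratic algorithms of Cheng, Wang and Ying for diverging degrees [11,12]. In these recovery results the degree either diverges or has to exceed a bound that depends on $s$. They do not describe the approach to the transition at fixed $\lambda$.

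Our starting point is the work of Muratori and Semerjian [13]. They accelerated the local algorithm by keeping, in an expansion of the likelihood ratio indexed by trees, only the trees of bounded degree. Their simulations met a difficulty already present in [6]: the value $\sqrt\alpha$ is hardly visible at accessible sizes. They attributed this to strong finite-size corrections, and noted that no theory was available for the form of these corrections (Secs. III D and IV of [13]). Such a theory requires knowing the nature of the transition.

We determine it for every fixed and sufficiently large $\lambda$. The transition has a correlation depth
$$\xi(s)=\frac{2\pi}{b\sqrt{s^2-\alpha}},\qquad b\approx2.6811, \tag{1}$$
which does not depend on $\lambda$. As $s\downarrow\sqrt\alpha$, the order parameter $F=\lim_d(\lambda s)^{-d}\,\mathrm{KL}_d$ obeys
$$\ln F=-\frac{2\pi\ln(\lambda\sqrt\alpha)}{b\sqrt{s^2-\alpha}}+O(1). \tag{2}$$
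For depths up to a small multiple of $\ln n$, we then locate the depth needed for partial recovery to within $O(1)$. In this range, a depth proportional to $\ln n$ gives a threshold that exceeds $\sqrt\alpha$ by an explicit multiple of $1/\ln^2n$. To our knowledge neither the singularity (2) nor this shift had been identified for graph alignment.

A singularity of the form (2) is familiar from the Kosterlitz–Thouless transition [14]. Derrida and Retaux [15] predicted one for a recursive model of depinning, where the exponent $1/2$ was later proved in [16]. Here it comes from the slow passage of Otter's recursion near a marginal fixed point, the classical mechanism of intermittency [17]. That recursion only computes an annealed average, however, which could be dominated by rare events. The main work is to exclude this over an unbounded number of generations at fixed $\lambda$. We do so by modifying the truncation of [13]. Large degrees are allowed, provided that they are sparse enough, and their sparsity is measured by a parking process of the kind studied on random trees in [18,19].

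Section II gives the definitions and the known facts that we use, and Section III states the results. They are proved for trees in Section IV and for graphs in Section V. Section VI concludes. The estimates on the truncated scores and on Otter's recursion are in Appendices A and B.

## II. Local scores for the graph alignment problem

### A. Basic definitions

Unless otherwise stated, trees are finite, rooted and unlabeled. We write $|T|$ for the number of vertices of $T$, and $\chi_d$ for the set of trees of depth at most $d$. A tree $N\in\chi_{d+1}$ is specified by the unordered list $T_1,\dots,T_l\in\chi_d$ of the subtrees below its root. We denote by $N_T$ the multiplicity of $T$ in this list.

The generating functions $y_d(x)=\sum_{\beta\in\chi_d}x^{|\beta|}$ are finite for $0\le x<1$. They satisfy $y_0(x)=x$ and
$$y_{d+1}(x)=x\prod_{\beta\in\chi_d}\frac1{1-x^{|\beta|}}=x\exp\Big(\sum_{j\ge1}\frac{y_d(x^j)}j\Big). \tag{3}$$
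Their increasing limit $y$ has radius of convergence $\alpha\approx0.33832$, and $y(\alpha)=1$ [8]. We set
$$\delta(x)=1+\ln x+\sum_{j\ge2}\frac{y(x^j)}j,\qquad b=\sqrt{2\delta'(\alpha)}. \tag{4}$$
The function $\delta$ is analytic near $\alpha$, and it vanishes at $\alpha$ by (3). The constant $b$ is also the coefficient in the classical expansion $y(x)=1-b\sqrt{\alpha-x}+O(\alpha-x)$.

The letters $c,C$ denote positive universal constants, while $C_\lambda$ and $C_M$ depend only on their subscript. Their values may change from line to line.

### B. Definition of the inference problem

Let $0<s<1$. Two graphs $G,H$ on $\{1,\dots,n\}$ are drawn independently over pairs of vertices. A pair is an edge of both graphs with probability $\lambda s/n$. It is an edge of $G$ only, or of $H$ only, with probability $\lambda(1-s)/n$ each. One observes $G$ and the image $G'$ of $H$ under a uniform permutation $\pi_\star$. An estimator $\widehat\pi$, which need not be a permutation, is judged by its overlap
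$$\mathrm{ov}(\widehat\pi,\pi_\star)=\frac1n\sum_i\mathbb 1(\widehat\pi(i)=\pi_\star(i)).$$

Let $G_{i,d}$ be the subgraph induced by the vertices within distance $d$ of $i$, rooted at $i$. A *score of depth $d$* is any real function $\mathcal S$ of two unlabeled rooted graphs, possibly depending on $n,\lambda,s$, used through the rule
$$\widehat\pi(i)=\arg\max_{i'}\mathcal S(G_{i,d},G'_{i',d}), \tag{5}$$
with ties broken uniformly at random. The algorithms of [6,13] have this form.

### C. The likelihood ratio

Locally, $G\cup H$ looks like a colored Galton–Watson tree. Each vertex has independent Poisson numbers of offspring of three kinds. Those joined to it by a common edge have mean $\lambda s$. Those joined by an edge of $G$ only, or of $H$ only, have mean $\lambda(1-s)$ each.

Let $T$ and $T'$ be the first $d$ generations of the cluster of the root for the edges of $G$ and of $H$ respectively. Their joint law on $\chi_d^2$ is denoted $\mathbb P_1^{(d)}$. Each marginal is the Poisson Galton–Watson law $\mathbb P_0^{(d)}$ of mean $\lambda$. We call $Z_d$ the number of vertices at depth $d$ joined to the root by common edges.

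We write $\mathbb P_1,\mathbb E_1$ for the correlated model. For a pair of trees, $\mathbb P_0,\mathbb E_0$ refer to the product law. The norms $\|\cdot\|_p$ always refer to the product law.

The likelihood ratio $L^{(d)}=\mathbb P_1^{(d)}/(\mathbb P_0^{(d)}\otimes\mathbb P_0^{(d)})$ satisfies $L^{(0)}=1$ and [5,6]
$$L^{(d+1)}(N,N')=e^{\lambda s}\sum_{\mathcal M}(1-s)^{l+l'-2|\mathcal M|}\Big(\frac s\lambda\Big)^{|\mathcal M|}\prod_{(j,j')\in\mathcal M}L^{(d)}(T_j,T'_{j'}). \tag{6}$$
The sum runs over the partial matchings between the $l$ subtrees of $N$ and the $l'$ subtrees of $N'$.

By Theorem 4 of [7], there are functions $g^{(d)}_\beta$, $\beta\in\chi_d$, orthonormal for $\mathbb P_0^{(d)}$, such that
$$L^{(d)}=\sum_{\beta\in\chi_d}s^{|\beta|-1}\,g^{(d)}_\beta\otimes g^{(d)}_\beta. \tag{7}$$
Their definition is recalled in Appendix A. Following [13], we call the indices $\beta$ dual trees. Orthonormality and Jensen's inequality give
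$$\mathbb E_1[L^{(d)}]=\|L^{(d)}\|_2^2=\frac{y_d(s^2)}{s^2},\qquad \mathrm{KL}_d:=\mathbb E_1[\ln L^{(d)}]\le\ln\frac{y_d(s^2)}{s^2}. \tag{8}$$

We shall use two scores. The *likelihood score* is $L^{(d)}$ itself. The *three-branch score*, a version of the dangling-tree test of [4,5], is
$$\max_{|\mathcal M|=3}\ \min_{(j,j')\in\mathcal M}L^{(d-1)}(T_j,T'_{j'}),$$
with an empty maximum equal to zero. Both scores are set to zero if one of the neighborhoods is not a tree.

## III. Main results

The results involve two universal constants $\lambda_0$ and $\varepsilon_0>0$, with $\alpha+\varepsilon_0\le0.35$, and concern the range
$$\alpha<s^2\le\alpha+\varepsilon_0. \tag{9}$$

### A. The essential singularity

For $\lambda s>1$ let
$$F=F(\lambda,s)=\lim_{d\to\infty}\frac{\mathrm{KL}_d}{(\lambda s)^d}.$$
The limit exists, as shown in Sec. IV A. By (8), it vanishes for $s\le\sqrt\alpha$.

**Theorem 1.** *Let $\lambda\ge\lambda_0$. For all $s$ in the range (9),*
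$$C_\lambda^{-1}(\lambda s)^{-\xi(s)}\le F(\lambda,s)\le C_\lambda(\lambda s)^{-\xi(s)}, \tag{10}$$
*and for all $d\ge0$,*
$$\mathbb E_1\big[(\ln L^{(d)}-FZ_d)^2\big]\le C_\lambda\big(1+(\lambda s)^{d-\xi(s)}\big). \tag{11}$$
*The upper bound in (10) holds for every $\lambda>1/\sqrt\alpha$.*

Since $\xi(s)\ln(s/\sqrt\alpha)$ is bounded, (10) is equivalent to (2). Thus $F$ becomes positive exactly at $\sqrt\alpha$, and it vanishes there faster than any power. No power of $s^2-\alpha$ multiplies the exponential.

Equation (11) gives the meaning of $F$. The log-likelihood ratio remains of order one during the first $\xi$ generations. Afterwards it is close to $F$ times the number of common vertices in the last generation.

### B. The dependency on the depth parameter

**Theorem 2.** *Fix $\lambda\ge\lambda_0$. Let $s=s_n$ satisfy (9), let $d=d_n$ satisfy*
$$d\le\frac{\ln n}{7\ln(2\lambda)}, \tag{12}$$
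*and put $\ell_n=\ln\ln n/\ln(\lambda s)$.*

*(i) If $d-\xi(s)-\ell_n\to-\infty$, then $\mathbb E[\mathrm{ov}]\to0$ for every sequence of scores of depth $d$. This part holds for every fixed $\lambda>1/\sqrt\alpha$.*

*(ii) If $d-\xi(s)-\ell_n\to+\infty$, the three-branch score satisfies $\liminf\mathbb E[\mathrm{ov}]\ge1-C/\lambda\ge1/2$.*

*(iii) If $d-\xi(s)-3\ell_n\to+\infty$, the likelihood score satisfies the same bound.*

Setting $s^2=\alpha+\tau/d^2$ gives $\xi=2\pi d/(b\sqrt\tau)$, and hence the following scaling law.

**Corollary 3.** *Fix $\lambda\ge\lambda_0$ and $\tau>0$. Suppose that (12) holds, that $d/\ln\ln n\to\infty$, and that $s^2=\alpha+\tau/d^2$. Let*
$$\tau_{\rm c}=\frac{4\pi^2}{b^2}\approx5.49.$$
*If $\tau<\tau_{\rm c}$, every score of depth $d$ has a vanishing average overlap. If $\tau>\tau_{\rm c}$, the likelihood score has an average overlap of at least $1-C/\lambda-o(1)$.*

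The leading-order threshold $\sqrt{\alpha+\tau_{\rm c}/d^2}$ equals $0.627$ at $d=10$ and $0.593$ at $d=20$, against $\sqrt\alpha\approx0.582$. These figures only indicate the size of the effect, since the corrections of order $\ell_n$ are not negligible at such depths.

## IV. The critical behavior on trees

In this section and the next we write $\mu=\lambda s$, $x=s^2$ and $\Lambda_d=F\mu^d$.

### A. Near additivity of the log-likelihood ratio

Under $\mathbb P_1^{(d+1)}$, let $K$ be the number of common offspring of the root. They carry independent pairs $(T_j,T'_j)$, $j\le K$, of law $\mathbb P_1^{(d)}$.

**Lemma 4.** *The remainder*
$$R=\ln L^{(d+1)}(N,N')-\sum_{j\le K}\ln L^{(d)}(T_j,T'_j)$$
*satisfies $\mathbb E_1[R^2]\le B^2$. The constant $B=B(\lambda,s)$ does not depend on $d$, and is bounded for $s$ in compact subsets of $(0,1)$.*

*Proof.* Keeping only the true matching in (6), as in [5], gives
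$$R\ge(l+l')\ln(1-s)+K\ln(s/\lambda).$$

For the upper bound, enrich each of the two trees by recording which offspring of its root are common, and in which order. Under the product of the two enriched marginals, the numbers $K,K'$ of marked offspring are independent, and $(N,N')$ has the product law. The enriched joint law has density $\mathbb 1(K=K')\widetilde L$ with respect to this product, where
$$\widetilde L=\frac1{p_K}\prod_{j\le K}L^{(d)}(T_j,T'_j),\qquad p_k=e^{-\mu}\frac{\mu^k}{k!}.$$
Hence $\mathbb E_1[L^{(d+1)}/\widetilde L]\le\mathbb E_0[L^{(d+1)}]=1$. By Markov's inequality, $\mathbb P_1(R>\ln(1/p_K)+t)\le e^{-t}$. The variables $l,l',K$ and $\ln p_K$ have finite second moments that do not depend on $d$. ∎

Taking expectations gives $|\mathrm{KL}_{d+1}-\mu\,\mathrm{KL}_d|\le B$. For $\mu>1$ the limit $F$ therefore exists, and
$$|\mathrm{KL}_d-\Lambda_d|\le B':=\frac B{\mu-1}\qquad\text{for all }d. \tag{13}$$
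For $\lambda>1/\sqrt\alpha$ we have $B'\le C_\lambda$ throughout (9). To prove (10), it thus suffices to find the depth at which $\mathrm{KL}_d$ exceeds a large constant.

### B. The annealed average and its truncation

The first ingredient gives the corresponding depth for the annealed average (8). It is proved in Appendix B.

**Proposition 5.** *There is a universal choice of $\varepsilon_0$ such that, under (9) and for every $M\ge2$, the depth $D_M=\min\{d:y_d(x)\ge M\}$ satisfies*
$$|D_M-\xi(s)|\le C_M,\qquad y_{D_M}(x)\le e^M.$$

To pass from the second moment of $L^{(d)}$ to its typical values, one would like to control a higher moment. None is finite. Already at $d=1$, equation (6) shows that two roots of degree $l$ contribute at least $C_\lambda^{-pl}(l!)^{p-2}$ to $\|L^{(1)}\|_p^p$, which therefore diverges for $p>2$. The truncations of [13] have all their moments, but they replace $\alpha$ by a strictly larger constant.

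The second ingredient is a truncation that has neither drawback. It is proved in Appendix A.

**Proposition 6.** *For every $M\ge2$ there are constants $\lambda_M$ and $C_M$ with the following property. Suppose that $\lambda\ge\lambda_M$, that (9) holds, and that $y_D(x)\le M$. Then there is a finite set $\widehat\chi\subset\chi_D$ such that*
$$\widehat L=\sum_{\beta\in\widehat\chi}s^{|\beta|-1}g_\beta^{(D)}\otimes g_\beta^{(D)}$$
*satisfies $\|L^{(D)}-\widehat L\|_2^2\le3$ and $\|\widehat L\|_4\le C_M$.*

The constants depend neither on $s$ nor on $D$, although we shall use the result with $D$ diverging as $s\downarrow\sqrt\alpha$.

### C. From the truncated score to a test

We now follow the amplification scheme of [7]. Call a function $S$ on $\chi_d^2$ *simple* if it is a finite sum $\sum_rf_r\otimes f'_r$, where each factor is bounded by a polynomial in the size of its argument. The function $\widehat L$ is simple (see Appendix A), and so is the indicator of a finite set. Put
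$$\nu(S)=\max\big(\|S\|_2,\ \lambda^{-1/6}\|S\|_4\big),$$
and define on $\chi_{d+1}^2$
$$W_S(N,N')=\frac1\lambda\sum_{T,T'}S(T,T')\big(N_T-\lambda\mathbb P_0^{(d)}[T]\big)\big(N'_{T'}-\lambda\mathbb P_0^{(d)}[T']\big).$$

**Lemma 7.** *For $\lambda\ge1$ and $S$ simple,*
$$\|W_S\|_2=\|S\|_2,\qquad\|W_S\|_4\le16\,\nu(S),$$
$$\mathbb E_1[W_S]=s\,\mathbb E_1[S],\qquad\mathrm{Var}_1(W_S)\le2\|S\|_2^2+\frac{\mathbb E_1[S^2]}\lambda.$$

*Proof.* The fourth moment bound is the case $k=1$ of Lemma 9 below. For the rest, write $W_S=\sum_rA_rA'_r$, where $A_r=\lambda^{-1/2}\sum_Tf_r(T)(N_T-\lambda\mathbb P_0^{(d)}[T])$ and $A'_r$ is defined likewise.

These are centered linear statistics of the Poisson process of offspring. Their joint cumulants of order at least two are integrals of products against its intensity. In particular, the covariance of $A_r$ and $A_t$ is the $\mathbb P_0^{(d)}$-average of $f_rf_t$, and $\mathbb E_1[A_rA'_t]=s\,\mathbb E_1[f_r\otimes f'_t]$. This gives the two equalities.

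Expanding the fourth moments in cumulants gives
$$\mathrm{Var}_1(W_S)=\|S\|_2^2+s^2\,\mathbb E[S(T_1,T'_2)S(T_2,T'_1)]+\frac s\lambda\mathbb E_1[S^2],$$
where $(T_1,T_1')$ and $(T_2,T_2')$ are independent pairs of law $\mathbb P_1^{(d)}$. The middle term is at most $\|S\|_2^2$ by the Cauchy–Schwarz inequality. ∎

Take $M_0=2^{33}$ and $D=D_{M_0}$, and apply Proposition 6 with $M=e^{M_0}$. By orthonormality,
$$\sigma^2:=\|\widehat L\|_2^2=\mathbb E_1[\widehat L]\ge\frac{M_0}x-3\ge M_0.$$
Moreover $\mathbb E_1[\widehat L^2]\le\|L^{(D)}\|_2\|\widehat L\|_4^2\le C$. Note that $s\ge1/2$. If $\lambda_0$ is large enough, Lemma 7 shows that $W_{\widehat L}$ has mean at least $\sigma^2/2$ and variance at most $3\sigma^2$ under $\mathbb P_1$. Chebyshev's inequality gives
$$\mathbb P_1(W_{\widehat L}\ge\sigma^2/4)\ge\frac34,\qquad\mathbb P_0(W_{\widehat L}\ge\sigma^2/4)\le\frac{16}{\sigma^2}\le2^{-29}.$$
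There is thus a finite set $E\subset\chi_{D+1}^2$ with $\mathbb P_1(E)\ge1/2$ and $\mathbb P_0(E)\le2^{-29}$.

Suppose now that, at some depth, a finite set $E$ satisfies $\mathbb P_1(E)\ge1/2$ and $p:=\mathbb P_0(E)\le2^{-29}$. Lemma 7 with $S=\mathbb 1_E$ gives, at the next depth,
$$\mathbb P_1(W_S<1/8)\le64\Big(2p+\frac1\lambda\Big)\le\frac14,\qquad\mathbb P_0(W_S\ge1/8)\le2^{28}\,p\max(p,\lambda^{-2/3})\le\frac p2,$$
provided $\lambda_0^{2/3}\ge2^{29}$. We can again pass to a finite subset and iterate. At depth $D+1+j$ we obtain a set $E$ with $\mathbb P_1(E)\ge1/2$ and $\mathbb P_0(E)\le2^{-29-j}$. The data processing inequality then yields
$$\mathrm{KL}_{D+1+j}\ge\mathbb P_1(E)\ln\frac1{\mathbb P_0(E)}-\ln2\ge\frac j2\ln2. \tag{14}$$

### D. Proof of Theorem 1

At depth $D_2$, equations (8) and (13) give $\Lambda_{D_2}\le\ln(e^2/\alpha)+B'$. Since $|D_2-\xi|\le C$, this is the upper bound in (10). It only uses $\lambda>1/\sqrt\alpha$.

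For the lower bound, choose $j$ depending only on $\lambda$ such that $\frac j2\ln2\ge B'+1$ throughout (9). Equations (13) and (14) give $\Lambda_{D+1+j}\ge1$, and $D+1+j\le\xi+C_\lambda$.

To prove (11), let $U_d=\ln L^{(d)}-FZ_d$ and $u_d=\mathbb E_1[U_d^2]^{1/2}$. Recall that
$$\mathbb E_1[Z_d]=\mu^d,\qquad\mathrm{Var}_1(Z_d)\le\frac{\mu^{2d}}{\mu-1}. \tag{15}$$
For $d\le D_2$ we have $\mathbb E_1[L^{(d)}+1/L^{(d)}]\le C$ and $\Lambda_d\le C_\lambda$. Hence $u_d\le C_\lambda$ in this range.

For every $d$, the variable $U_{d+1}$ is the sum of $K$ independent copies of $U_d$ and of the remainder of Lemma 4. Also $|\mathbb E_1[U_d]|\le B'$ by (13). The formula for the second moment of a compound Poisson sum gives
$$u_{d+1}\le\sqrt\mu\,u_d+\mu B'+B.$$
Iterating from $D_2$, we get $u_d\le C_\lambda\mu^{(d-D_2)/2}$ for $d\ge D_2$, which proves (11). ∎

## V. From trees to graphs

Scores do not depend on labels, so we take $\pi_\star$ to be the identity. By symmetry, $\mathbb E[\mathrm{ov}]$ is the probability that $\widehat\pi(i)=i$ for a fixed vertex $i$.

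We use the standard coupling given by breadth-first exploration. The balls of radius $r$ in $G\cup H$ around $m$ given vertices, with their edge colors, agree with $m$ independent colored Galton–Watson trees, except with probability $C_\lambda m^2(2\lambda)^{2r}/n$. By (12), $(2\lambda)^d\le n^{1/7}$.

### A. The failure of all scores below the critical depth

Under the assumption of Theorem 2(i), the upper bound in (10) and (13) give $\mathrm{KL}_d=o(\ln n)$. Since $\mathbb P_1(L^{(d)}<e^{-t})\le e^{-t}$, we also have
$$\mathbb E_1[\ln^+L^{(d)}]\le\mathrm{KL}_d+1=o(\ln n).$$

Break ties with independent uniform variables attached to the candidates, and let $m=\lfloor n^{1/4}\rfloor$. If $\widehat\pi(1)=1$, then candidate $1$ beats candidates $2,\dots,m$. Call this last event $\mathcal W$.

Up to an error $o(1)$, the neighborhoods $G_{1,d},H_{1,d},\dots,H_{m,d}$ are trees $T,T'_1,\dots,T'_m$ whose law has density $L^{(d)}(T,T'_1)$ with respect to that of independent Galton–Watson trees. Under the independent law, $\mathcal W$ has probability $1/m$ by symmetry. Splitting according to whether $L^{(d)}\le\sqrt m$, we obtain
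$$\mathbb P(\mathcal W)\le\frac1{\sqrt m}+\frac{2\,\mathbb E_1[\ln^+L^{(d)}]}{\ln m}+o(1)=o(1).$$
This proves (i).

### B. The three-branch score

From now on $\lambda\ge\lambda_0$. Equations (10), (11) and (15) have two consequences. For every $t$,
$$\mathbb E_1[(\ln L^{(t)})^2]\le5\Lambda_t^2+C_\lambda. \tag{16}$$
Along any sequence with $\Lambda_t\to\infty$, Chebyshev's inequality gives
$$\mathbb P_1\big(\ln L^{(t)}\ge\Lambda_t/3\big)\ge1-\frac4{\mu-1}-o(1). \tag{17}$$

Call a *branch* of $G$ of depth $t$ the neighborhood of depth $t$ of a vertex, taken either in $G$ or in $G$ with one other vertex deleted. Branches of $H$ are defined in the same way.

**Lemma 8.** *With probability $1-o(1)$, all degrees in $G\cup H$ are at most $\ln n$, and the following holds for all $t\le d$. If a branch $T$ of $G$ and a branch $T'$ of $H$, both of depth $t$, are vertex-disjoint trees, then $L^{(t)}(T,T')\le n^5$.*

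*Proof.* The degree bound is standard. The size of a ball of radius $d$ in $G$ or $H$ is dominated by the first $d$ generations of a branching process with binomial offspring of mean $\lambda$. Its sixth moment is therefore at most $C_\lambda\lambda^{6d}\le C_\lambda n^{6/7}$. With probability $1-o(1)$, all branches thus have at most $n^{1/3}$ vertices.

Fix $t$, the two roots, the deleted vertices, and two shapes $T,T'$ of size at most $n^{1/3}$. Let $T^\circ$ be the set of vertices of $T$ of depth less than $t$. Then
$$\mathbb P_0^{(t)}[T]=\frac{\lambda^{|T|-1}e^{-\lambda|T^\circ|}}{|\mathrm{Aut}(T)|}.$$
There are at most $n^{|T|-1}/|\mathrm{Aut}(T)|$ labeled copies of $T$ with the given root, and similarly for $T'$.

For two disjoint copies to be the two branches, their edges must be present. In addition, $T^\circ$ must have no edge of $G$, and $T'^\circ$ no edge of $H$, towards the undeleted vertices outside both copies. These conditions concern distinct pairs of vertices, so they are independent. There are at least $n-2n^{1/3}-2$ outside vertices. Summing over the copies, the branches are disjoint and have shapes $T,T'$ with probability at most $(1+o(1))\,\mathbb P_0^{(t)}[T]\,\mathbb P_0^{(t)}[T']$.

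Finally $\mathbb P_0(L^{(t)}>n^5)\le n^{-5}$, and there are $O(n^4\ln n)$ choices of $t$, of the roots and of the deleted vertices. ∎

Fix a vertex $i$, and let $\mathcal B$ be its ball of radius $3d$ in $G\cup H$. We work on the event, of probability $1-o(1)$, that the conclusion of Lemma 8 holds and that $\mathcal B$ agrees with a colored Galton–Watson tree.

If $i'$ is at distance more than $2d$ from $i$ in $G\cup H$, the two neighborhoods are disjoint, and both of our scores are at most $n^5$. Otherwise $H_{i',d}\subset\mathcal B$. For such an $i'\ne i$, at most one neighbor of $i$ and one neighbor of $i'$ lie on the path between them. A matching of size three therefore contains a pair that avoids both. The two branches of this pair are disjoint. So every wrong candidate has a three-branch score of at most $n^5$.

Under the assumption of (ii), $\Lambda_{d-1}/\ln n\to\infty$. By (17), for large $n$ the number of common neighbors of $i$ whose pair of subtrees has $L^{(d-1)}>n^5$ is Poisson with mean at least $\mu/2$. It is at least three with probability at least $1-C/\lambda$, and in that case $\widehat\pi(i)=i$. This proves (ii), after increasing $\lambda_0$ if necessary.

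### C. The likelihood score

Under the assumption of (iii), $\Lambda_d/\ln^3n\to\infty$. It remains to bound the likelihood score of the candidates $i'$ at distance $r\in\{1,\dots,2d\}$ from $i$. Their neighborhoods overlap that of $i$.

For a vertex $w$ at depth $t\in\{1,\dots,d-1\}$ in $G_{i,d}$, define
$$\Sigma(w)=\sum_c\ln^+L^{(d-t-1)}(T_c,T'_c).$$
The sum runs over the common offspring $c$ of $w$ in $\mathcal B$, and $(T_c,T_c')$ is the pair of trees carried by $c$. Let $\Sigma^*$ be the maximum of $\Sigma(w)$ over these vertices. We claim that
$$\ln L^{(d)}(G_{i,d},H_{i',d})\le\Sigma^*+O(\ln^3n), \tag{18}$$
uniformly over the candidates considered.

Let $i=w_0,\dots,w_r=i'$ be the path in $\mathcal B$. The recursion (6) compares the subtree of a vertex $u$ at depth $t$ in $G_{i,d}$ with that of a vertex $u'$ at the same depth in $H_{i',d}$. Write $L(u,u')$ for this likelihood ratio. The *cone* of $u$ is the set of vertices of $\mathcal B$ whose path to $i$ passes through $u$. The cone of $u'$ is defined with $i'$ in place of $i$.

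If the two cones are disjoint, then $L(u,u')\le n^5$. All degrees are at most $\ln n$, so (6) has at most $(1+\ln n)^{\ln n}$ terms. For large $n$ we deduce
$$L(u,u')\le\Omega\,\max_{\mathcal M}\prod_{\substack{(c,c')\in\mathcal M\\ \text{with intersecting cones}}}L(c,c'),\qquad\Omega=e^{6\ln^2n}.$$
We apply this to three kinds of pairs.

1. *Nested pairs*, at depth $t\ge1$, where one cone strictly contains the other. The smaller cone lies below a single offspring of the root of the larger one. Each matching therefore contains at most one pair with intersecting cones, and this pair is again nested. Hence $L(u,u')\le\Omega^d$.

2. *The central pair* $u=u'=w_{r/2}$, when $r$ is even. Two offspring have disjoint cones unless they coincide. Hence $L(u,u')\le\Omega e^{\Sigma^*}$.

3. *Facing pairs* $(w_t,w_{r-t})$ with $2t<r$. If a matching contains $(w_{t+1},w_{r-t-1})$, its other pairs have disjoint cones. This pair is itself facing, central, or has disjoint cones. Any other matching contains at most two pairs with intersecting cones, and these are nested.

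The pair $(i,i')$ is facing, and there are at most $d$ successive facing pairs. Thus $L(i,i')\le\Omega^{3d}e^{\Sigma^*}$, which proves (18).

We now bound $\Sigma^*$ in the colored tree. There are on average $\lambda^t$ vertices $w$ at depth $t$ in $G_{i,d}$, and each $\Sigma(w)$ is a compound Poisson sum that depends only on the descendants of $w$.

If $d-t-1\le D_2$, then (8) gives $\mathbb E[e^{\Sigma(w)}]\le C_\lambda$. These depths contribute at most $C_\lambda n^{1/7}e^{-\Lambda_d/4}=o(1)$ to $\mathbb P(\Sigma^*\ge\Lambda_d/4)$.

For the other depths, (10) gives $\mu^t\le C_\lambda\Lambda_d$, and (16) gives $\mathbb E[\Sigma(w)^2]\le10\Lambda_d^2\mu^{-2t}+C_\lambda$. We may assume $\lambda\le\mu^{3/2}$. Markov's inequality then yields
$$\mathbb P(\Sigma^*\ge\Lambda_d/4)\le160\sum_{t\ge1}\Big(\frac\lambda{\mu^2}\Big)^t+C_\lambda\Lambda_d^{-1/2}+o(1)\le\frac C\lambda+o(1).$$

With probability at least $1-C/\lambda-o(1)$, every wrong candidate thus has a log-score of at most $\Lambda_d/4+O(\ln^3n)$, while by (17) the correct one has a log-score of at least $\Lambda_d/3$. This completes the proof of Theorem 2. ∎

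## VI. Conclusions

At large fixed degree, the transition of local graph alignment has a correlation depth proportional to $(s-\sqrt\alpha)^{-1/2}$ and an order parameter with an essential singularity. Neighborhoods are trees only up to a depth of order $\ln n$. Within the range (12), reaching a correlation $s$ therefore requires graphs of size exponential in $(s-\sqrt\alpha)^{-1/2}$. This obstruction holds for all $\lambda>1/\sqrt\alpha$. It offers an explanation of the slow convergence observed in [6,13], and suggests extrapolating numerical thresholds in $1/d^2$.

Several questions remain open. The constant $\lambda_0$ produced by the proof is very large, so our positive results do not cover the degrees used in simulations. We have shown that the prefactor in (10) stays between two constants, and we expect it to be asymptotically periodic in $\xi$. We have not determined the critical windows of the bounded-degree scores of [13] around their own thresholds. Finally, Theorem 2(i) concerns only the rule (5) at the depths (12), and says nothing about algorithms that use long cycles or other global features.

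## Appendix A: The truncated scores

### 1. A multilinear form of the recursion

Write $\langle f\rangle$ for the average of $f$ under $\mathbb P_0^{(d)}$. Let $f_1,\dots,f_k$ be functions on $\chi_d$, each bounded by a polynomial in the size. For $N$ with subtrees $T_1,\dots,T_l$, define
$$J(f_1,\dots,f_k)(N)=[u_1\cdots u_k]\ e^{-\lambda\langle\phi\rangle}\prod_{i=1}^l\big(1+\phi(T_i)\big),\qquad\phi=\frac1{\sqrt\lambda}\sum_ju_jf_j,$$
where the bracket extracts a coefficient of a formal power series. The map $J$ is symmetric and multilinear, and its values are again polynomially bounded.

The eigenvectors of [7] are defined by $g^{(0)}=1$ and the following recursion (see Appendix A 1 of [13]). If $\gamma$ has subtrees $\beta_1,\dots,\beta_k$, with multiplicities $\gamma_\beta$, then
$$g_\gamma^{(d+1)}=\Big(\prod_\beta\gamma_\beta!\Big)^{-1/2}J\big(g^{(d)}_{\beta_1},\dots,g^{(d)}_{\beta_k}\big). \tag{A1}$$
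In particular, all of them are polynomially bounded.

Define a multilinear map $\Gamma_k$ on simple functions by
$$\Gamma_k(f_1\otimes f'_1,\dots,f_k\otimes f'_k)=\frac1{k!}\,J(f_1,\dots,f_k)\otimes J(f'_1,\dots,f'_k).$$
Thus $\Gamma_0=1$ and $\Gamma_1(S)=W_S$.

### 2. A fourth moment inequality

**Lemma 9.** *For $\lambda\ge1$ and simple $S_1,\dots,S_k$,*
$$\|\Gamma_k(S_1,\dots,S_k)\|_4\le16^kk!\prod_{j=1}^k\nu(S_j).$$

*Proof.* For a Poisson process of intensity $\lambda\mathbb P_0^{(d)}$,
$$\mathbb E\prod_{r=1}^4\Big[e^{-\lambda\langle\phi_r\rangle}\prod_i(1+\phi_r(T_i))\Big]=\exp\Big(\lambda\Big\langle\prod_r(1+\phi_r)-1-\sum_r\phi_r\Big\rangle\Big).$$
Extracting the multilinear coefficient gives the usual diagram formula [20],
$$\mathbb E\prod_{r=1}^4J(f_{r,1},\dots,f_{r,k})=\sum_{\mathcal P}\prod_{A\in\mathcal P}\lambda^{1-|A|/2}\Big\langle\prod_{(r,j)\in A}f_{r,j}\Big\rangle.$$
Here $\mathcal P$ runs over the partitions of $\{1,\dots,4\}\times\{1,\dots,k\}$ that have no singletons, and in which no block contains two elements with the same $r$. Blocks therefore have size 2, 3 or 4.

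Applying this to both trees, we obtain
$$\|\Gamma_k\|_4^4=\frac1{k!^4}\sum_{\mathcal P,\mathcal P'}\Big(\prod_{A\in\mathcal P\sqcup\mathcal P'}\lambda^{1-|A|/2}\Big)\,\mathbb E\prod_{e=(r,j)}S_j\big(T_{\mathcal P(e)},T'_{\mathcal P'(e)}\big).$$
Each block carries an independent tree of law $\mathbb P_0^{(d)}$, and $\mathcal P(e)$ denotes the block containing $e$.

We use Finner's inequality [21]. It states that $\mathbb E\prod_e|h_e|\le\prod_e\|h_e\|_{p_e}$ for functions of independent variables, provided that for each variable the sum of $1/p_e$ over the functions depending on it is at most one. Take $p_e=2$ if both blocks containing $e$ have size two, and $p_e=4$ otherwise. This choice meets the condition.

A block of size at least three has weight $\lambda^{1-|A|/2}\le\lambda^{-|A|/6}$. Every $e$ with $p_e=4$ therefore comes with a factor $\lambda^{-1/6}$, and each term of the sum is at most $\prod_j\nu(S_j)^4$ in absolute value. There are at most $(4k)!\le(4^kk!)^4$ choices for each of $\mathcal P$ and $\mathcal P'$, which gives the result. ∎

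### 3. The load of a dual tree

Fix a positive integer $a$. The *load* of a tree $\gamma$ with subtrees $\beta_1,\dots,\beta_k$ is defined recursively by
$$X(\gamma)=k^2+\sum_{j=1}^k\big(X(\beta_j)-a\big)_+. \tag{A2}$$
In the language of parking, $k^2$ cars arrive at each vertex with $k$ offspring. Each vertex has $a$ places, and cars that find no place drive towards the root. The load counts the cars that visit the root.

The term $k^2$ will absorb the factor $16^kk!$ of Lemma 9, and the factor $\lambda^{-1/6}$ will pay for the places. The next lemma says that the trees in which some car fails to park have a bounded total weight. It is proved in Appendix B.

**Lemma 10.** *For every $M\ge2$ there is an integer $a=a(M)$ such that, under (9) and whenever $y_D(x)\le M$,*
$$\sum_{\beta\in\chi_D:\ X(\beta)>a}x^{|\beta|}\le1.$$

*Proof of Proposition 6.* Take $a=a(M)$. For $q\ge0$ set
$$S_q^{(d)}=\sum_{\beta\in\chi_d:\ X(\beta)=q}s^{|\beta|-1}g^{(d)}_\beta\otimes g^{(d)}_\beta.$$
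These sums are finite, by induction on $d$. Indeed, a tree of load $q$ has at most $\sqrt q$ subtrees, each of load at most $q+a$.

A tree $\gamma$ whose root has degree $k$ corresponds to $k!/\prod_\beta\gamma_\beta!$ ordered lists of subtrees, and $|\gamma|-1=\sum_j|\beta_j|$. Equations (A1) and (A2) therefore give
$$S^{(d+1)}_q=\sum_{k\ge0}s^k\sum_{\substack{q_1,\dots,q_k\ge0\\k^2+\sum_j(q_j-a)_+=q}}\Gamma_k\big(S^{(d)}_{q_1},\dots,S^{(d)}_{q_k}\big).$$
This is a graded version of the recursion for restricted families of dual trees in Appendix A 2 of [13].

Let $V_d=\sum_qe^{-q}\|S_q^{(d)}\|_4$, so that $V_0=1$. Let $\Theta(z)=\sum_{k\ge0}e^{-k^2}16^kk!\,z^k$, which is finite for every $z$. Lemma 9 gives
$$V_{d+1}\le\Theta\Big(\sum_qe^{-(q-a)_+}\nu(S_q^{(d)})\Big).$$

For $d\le D$, orthonormality gives $\sum_q\|S_q^{(d)}\|_2^2=y_d(x)/x\le3M$. We also have $\sum_qe^{-2(q-a)_+}\le a+2$. Bounding $\nu$ by the sum of its two terms, and applying the Cauchy–Schwarz inequality to the first, we get
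$$V_{d+1}\le\Theta\Big(\sqrt{3M(a+2)}+e^a\lambda^{-1/6}V_d\Big).$$
Put $V_*=\Theta(\sqrt{3M(a+2)}+1)$ and $\lambda_M=(e^aV_*)^6$. For $\lambda\ge\lambda_M$, induction gives $V_d\le V_*$ for all $d\le D$.

Finally take $\widehat\chi=\{\beta\in\chi_D:X(\beta)\le a\}$. Then $\|\widehat L\|_4\le e^aV_*$, and Lemma 10 gives $\|L^{(D)}-\widehat L\|_2^2\le1/x\le3$. ∎

## Appendix B: Otter's recursion near its critical point

Throughout this appendix $\alpha<x\le\alpha+\varepsilon_0\le0.35$. We write $y_d=y_d(x)$, $v_d=\ln y_d$ and $\delta=\delta(x)>0$. Equation (3) becomes
$$v_{d+1}=e^{v_d}-1+\delta-\eta_d,\qquad\eta_d=\sum_{j\ge2}\frac{y(x^j)-y_d(x^j)}j. \tag{B1}$$
The sequence $v_d$ increases and the sequence $\eta_d$ decreases. A tree of depth larger than $d$ has at least $d+2$ vertices, so $y(z)-y_d(z)\le(z/\alpha)^{d+2}$ for $z\le\alpha$. Since $x^2/\alpha<0.37$, it follows that $0\le\eta_d\le2^{-d}$.

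### 1. The passage time

We prove Proposition 5 with an approximate Fatou coordinate, a standard tool for iterations near a marginal fixed point. The same recursion was studied near $\alpha$ in [22], in connection with the height of random unlabeled trees.

Let $h(v)=e^v-1-v+\delta$, and let $\Delta_d=v_{d+1}-v_d=h(v_d)-\eta_d$. Since $\Delta_d\ge\delta-\eta_d$, the sequence $v_d$ diverges and $D_M$ is finite. For $\delta\le1$, (B1) gives $y_{d+1}\le e^{y_d}$, and so $y_{D_M}\le e^M$.

We first check that the perturbation $\eta_d$ is summable relative to the increments. By (B1),
$$\Delta_{d+1}\ge e^{v_{d+1}}-e^{v_d}\ge y_d\Delta_d.$$
Now $\Delta_0=-\ln(1-x)\ge\alpha$, and $y_d\ge y_d(\alpha)$, which increases to $1$. Hence $\Delta_d\ge c\,(3/4)^d$, and
$$\sum_d\frac{\eta_d}{h(v_d)}\le\sum_d\frac{\eta_d}{\Delta_d}\le C. \tag{B2}$$

Fix a small universal $v_*>0$, and then take $\varepsilon_0$ small. Outside $[-v_*,v_*]$ we have $h\ge c$. The sequence thus spends at most $C_M$ steps in $[\ln\alpha,\ln M]\setminus[-v_*,v_*]$.

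Let $d_1$ be the first index with $v_d\ge-v_*$, and $d_2$ the first with $v_d>v_*$. By (B1), $v_{d_1}\in[-v_*,-v_*/2]$ and $v_{d_2}\in[v_*,2v_*]$. It remains to estimate $d_2-d_1$. Consider
$$\Phi(v)=\int_0^v\frac{dw}{h(w)}+\frac12\ln h(v).$$

For $d_1\le d<d_2$, abbreviate $h=h(v_d)$ and $h'=h'(v_d)$. Both are small, and $h'^2\le Ch$. For $0\le z\le\Delta_d\le h$, Taylor's formula gives
$$\Phi'(v_d+z)=\frac1h\Big(1+\frac{h'}2-\frac{h'z}h+O(h)\Big).$$
Integrating, with $\rho=\Delta_d/h=1-\eta_d/h$, we find
$$\Phi(v_{d+1})-\Phi(v_d)=\rho+\frac{h'}2\rho(1-\rho)+O(h)=1+O\Big(\frac{\eta_d}h+h\Big).$$
The errors have a bounded sum, by (B2) and because $h(v_d)=\Delta_d+\eta_d$. Hence
$$d_2-d_1=\Phi(v_{d_2})-\Phi(v_{d_1})+O(1)=\int_{-v_*}^{v_*}\frac{dv}{h(v)}+O(1).$$

With $q=\delta+v^2/2$, we have $1/h(v)=1/q-v^3/(6q^2)+O(1)$ uniformly on this interval. The odd term integrates to zero, so the integral equals $\pi\sqrt{2/\delta}+O(1)$. Finally, (4) gives $\delta=\frac{b^2}2(x-\alpha)(1+O(x-\alpha))$, so that $\pi\sqrt{2/\delta}=\xi(s)+O(1)$. ∎

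### 2. The proof of Lemma 10

Assume $y_D\le M$. The linearization of (B1) multiplies a perturbation by $y_d$ at step $d$, and $y_d$ exceeds one in the second half of the passage. We first show that the total amplification is only polynomial. It will then be compensated by the exponential rarity of large degrees.

*Polynomial amplification.* If $v_d>0$, then $\delta>\eta_d$. Otherwise $\delta\le\eta_t$ for all $t\le d$, and (B1) would keep the sequence nonpositive, starting from $v_0<0$. Thus $v_d>0$ implies $v_{d+1}\ge v_d+v_d^2/2$. For such $d<D$,
$$\frac1{v_d}-\frac1{v_{d+1}}\ge\frac1{2+v_d}\ge\frac1\kappa,\qquad\kappa=2+\ln M.$$
It follows that $v_{D-i}\le\kappa/i$ for $1\le i\le D$. Since $y_t$ increases with $t$, we obtain
$$\prod_{t=d-r+1}^{d}y_t\le C_M(r+1)^\kappa\qquad\text{for }0\le r\le d\le D. \tag{B3}$$

*Separation of the degree scales.* Let $j_0\ge10$ be an integer, to be chosen in terms of $M$. Set $a_j=1$ for $j\le j_0$, $a_j=j^{-4}$ for $j>j_0$, and $a=j_0^2+1$. Then $\sum_j(2j-1)a_j\le a$.

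For each $j\ge1$, define a separate parking process by
$$X_j(\gamma)=\mathbb 1(k\ge j)+\sum_{i=1}^kY_j(\beta_i),\qquad Y_j=(X_j-a_j)_+.$$
For $j\le j_0$ the overflow $Y_j$ vanishes identically. Since $k^2=\sum_j(2j-1)\mathbb 1(k\ge j)$, induction on the depth gives
$$X\le\sum_j(2j-1)X_j,\qquad(X-a)_+\le\sum_{j>j_0}(2j-1)Y_j. \tag{B4}$$

*A single scale.* Fix $j>j_0$, and define
$$z_\beta=x^{|\beta|}e^{Y_j(\beta)},\qquad w_d=\sum_{\beta\in\chi_d}\big(z_\beta-x^{|\beta|}\big).$$
We claim that $w_d\le a_j/2$ for all $d\le D$, if $j_0$ is large enough.

The overflow $Y_j(\beta)$ is at most the number of vertices of $\beta$ with at least $j$ offspring. It is therefore at most $|\beta|/j$, and it vanishes if $|\beta|\le j$. Consequently $z_\beta\le0.4^{|\beta|}$, and
$$\sum_{|\beta|>j}z_\beta^2\le(0.16/\alpha)^j\le2^{-j}.$$

For $0\le t\le2$, the decomposition of a tree into its subtrees gives
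$$Q(t):=\sum_{\gamma\in\chi_{d+1}}x^{|\gamma|}\,t^k\prod_{i=1}^ke^{Y_j(\beta_i)}=x\prod_{\beta\in\chi_d}\frac1{1-tz_\beta}.$$
Expanding the logarithms and comparing with (3), we get
$$Q(1)\le y_{d+1}\,e^{w_d+2^{-j}},\qquad Q(2)\le e^{10(y_d+w_d)}.$$

Since $e^{\mathbb 1(k\ge j)}\le1+2^{1+k-j}$ and $e^{Y_j}-1\le e^{-a_j}(e^{X_j}-1)$, we have
$$w_{d+1}\le e^{-a_j}\big(Q(1)-y_{d+1}+2^{1-j}Q(2)\big).$$
If $d<D$ and $w_d\le a_j/2$, then $e^{w_d}-1\le w_de^{a_j/2}$, and this becomes
$$w_{d+1}\le e^{-a_j/2}\,y_{d+1}\,w_d+C_M2^{-j}.$$

Start from $w_0=0$ and use (B3). As long as the claim holds at all earlier depths,
$$w_d\le C_M2^{-j}\sum_{r\ge0}(r+1)^\kappa e^{-ra_j/2}\le C_M2^{-j}j^{4(\kappa+1)}.$$
The constant does not depend on $j_0$. Choose $j_0$ so that the right-hand side is at most $j^{-4}/2$ for every $j>j_0$. The claim then follows by induction on $d$.

*Conclusion.* The load is an integer, so $\mathbb 1(X>a)\le(X-a)_+$. Also $Y_j\le e^{Y_j}-1$. Equation (B4) and the claim give
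$$\sum_{\beta\in\chi_D:\ X(\beta)>a}x^{|\beta|}\le\sum_{j>j_0}(2j-1)\frac{j^{-4}}2\le1.\qquad∎$$
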